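# Uniqueness and Stability of the Conservative Inference Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The *conservative inference rule* of Zaffalon and Miranda updates beliefs on an incomplete observation by averaging over some unobserved variables and minimising over the others. We ask which other rules of its kind exist. We take its defining feature to be that several observations matter only through the set of facts compatible with all of them. Among the rules that arise from an imprecise model of the incompleteness process and do not depend on how values are labelled, we find all those with this feature. They are the conservative inference rules and two variants: binary variables may be replaced by parities, and observing one variable may switch others to the conservative treatment. The classification is stable, with constants that do not depend on the size of the problem. If repeating an observation changes lower expectations by at most $\epsilon<1$, then the rule is within $\epsilon$ of one in the list for that observation, and this bound is sharp. If we know this only at the uniform prior, and $\epsilon$ is small, then the rule is within $62\epsilon$ of one in the list at that prior.

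## 1. Introduction

Suppose that we are interested in a variable $Z$, and that our evidence concerns a vector of *facts* $Y=(Y_1,\dots,Y_n)$ which we see only in part. We receive a *report*, that is, a set $A$ known to contain the value of $Y$. How we should react depends on what we believe about the *incompleteness process* (IP) that selected the report.

Take the Asia network, the running example of Zaffalon and Miranda (2009). Let $Y=(V,K)$ record whether a patient has visited Asia and whether he smokes, and let $Z$ indicate lung cancer. A doctor hands us a form with both fields blank. If the form was *coarsened at random* (CAR, see Gill, van der Laan, & Robins, 1997), we average over $V$ and $K$. This assumption is often hard to defend (Grünwald & Halpern, 2003). If we know nothing of the doctor's habits, the *conservative updating rule* (CUR) of De Cooman and Zaffalon (2004) tells us to take the worst of the four completions. The *conservative inference rule* (CIR) of Zaffalon and Miranda covers the cases in between, such as minimising over $K$ and averaging over $V$.

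Now a second doctor, who works independently and about whom we hold the same beliefs, hands us another blank form. Under each of these rules nothing changes, because the set of possible facts is the same as before. Most models of the IP behave differently. For instance, if each doctor may be up to twice as likely to omit one fact as another, then two forms allow a bias of four, and we must keep track of how many forms we have seen.

A single, precisely known IP spares us this bookkeeping exactly when it is CAR. We ask: **which imprecise models of the IP do so?** Zaffalon and Miranda obtain CIR by postulating an IP with one CAR part and one unknown part. In their conclusions they leave open whether other choices would also let the observation variable drop out of the rule. Our question is a precise form of that problem in which several observations are allowed. We answer it for the rules that treat the values of each variable alike:

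- If every variable has at least three values, and a report of something already certain counts as a blank one, then CIR is the only solution. The split of $Y$ into two parts follows from the assumptions, as does the way the rule acts on imprecise priors.
- Binary variables admit further solutions, one for each binary linear code. Dropping the condition on reports that are already certain adds one more explicit family. There are no others.
- A rule that nearly has the property is close to an exact solution. We prove this both for the worst case over all priors and, by a different argument, for the uniform prior alone.
- Every other label-invariant model of the IP converges to one of the solutions as a report is repeated.

The paper has two parts. Sections 2 and 3 fix the notation and the assumptions, Section 4 states the results and compares them with earlier work, and Section 5 gives examples. The second part is technical: Section 6 represents updating rules by sets of likelihoods, and Section 7 contains the proofs.

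## 2. Coherent Lower Previsions

We recall what we need from Walley (1991). A *gamble* is a bounded real function, and $\mathbb I_E$ is the indicator of the event $E$. A *linear prevision* is a positive linear functional $P$ on the gambles with $P(1)=1$. A *coherent lower prevision* $\underline P$ is the lower envelope of a nonempty set of linear previsions. The weak\*-closed convex hull of any such set equals the set $\mathcal M(\underline P)$ of all the linear previsions that dominate $\underline P$ (Walley, 1991, Theorem 3.6.1). We write $\overline P(f):=-\underline P(-f)$ and $\underline P(E):=\underline P(\mathbb I_E)$. On a finite space we identify a linear prevision with its mass function.

When $\overline P(E)>0$, the *regular extension* of $\underline P$ is
$$\underline R(f|E):=\inf\{P(f\mathbb I_E)/P(E): P\in\mathcal M(\underline P),\ P(E)>0\}.$$
Infima and minima over the empty set are $+\infty$.

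## 3. The Basic Setting

### 3.1 Facts and Reports

Each $Y_i$ takes values in a finite set $\mathcal Y_i$ with at least two elements, and $\mathcal Y:=\times_i\mathcal Y_i$. A *report* is a nonempty set $A=\times_iA_i$ with $A_i\subseteq\mathcal Y_i$. The report $\mathcal Y$ is called *blank*. Reports cover both missing and coarsened values. For $n=2$ they are the sets $\{\bar w\}^*\times\{\hat w\}^*$ of Zaffalon and Miranda.

A *model* is a coherent lower prevision on the gambles on $\mathcal Z\times\mathcal Y$, where $\mathcal Z$ is any nonempty set. To represent updating on an impossible event we also admit the *empty model*, which is identically $+\infty$. We omit $\mathcal Z$ when it is a singleton. The uniform mass function on $E\subseteq\mathcal Y$ is $u_E$, and $u:=u_{\mathcal Y}$.

A *relabelling* $\sigma$ permutes the values of each $Y_i$ separately. It acts on reports and on models in the obvious way. The relabellings that map $A$ onto itself form a group $G_A$, which is transitive on $A$.

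### 3.2 Updating Rules

We first describe the operations in which incompleteness plays no part.

**Definition 1** *Let $\lambda\ge0$ be a gamble on $\mathcal Z\times\mathcal Y$, and for each $(z,y)$ let $Q_{z,y}$ be a linear prevision on a set $\mathcal Z'$. For a gamble $f$ on $\mathcal Z'\times\mathcal Y$ put $Qf(z,y):=Q_{z,y}(f(\cdot,y))$. The associated* ordinary operation *$O$ maps a model $\underline P$ to the model*
$$O\underline P(f):=\inf\{P(\lambda\,Qf)/P(\lambda):P\in\mathcal M(\underline P),\ P(\lambda)>0\}.$$

Ordinary operations include updating on evidence with a known likelihood, adding a variable with a known conditional distribution, and marginalising out part of $Z$.

**Definition 2** *An* updating rule *assigns to every report $A$ and every model $\underline P$ a model $T_A\underline P$ on the same space. The empty model is mapped to itself.*

We consider five assumptions. The first says that reports are believed:
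$$\overline P(A)>0\ \Rightarrow\ T_A\underline P\text{ is nonempty and }T_A\underline P(A)=1.\tag{U1}$$
The second says that a report may be processed before or after an ordinary operation:
$$T_AO=OT_A\quad\text{for every ordinary operation }O.\tag{U2}$$
We show in Proposition 1 that these two hold exactly for the rules derived from a set of IPs. The third assumption is that the names of the values do not matter:
$$T_{\sigma A}(\sigma\underline P)=\sigma(T_A\underline P)\quad\text{for every relabelling }\sigma.\tag{U3}$$
It allows different variables to be treated differently. The fourth is the property described in the Introduction:
$$A\cap A'\ne\emptyset\ \Rightarrow\ T_{A'}T_A=T_{A\cap A'}.\tag{U4}$$
The last says that a report whose content was already certain acts as a blank one:
$$\underline P(A)=1\ \Rightarrow\ T_A\underline P=T_{\mathcal Y}\underline P.\tag{U5}$$

### 3.3 Partition Rules

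A partition $\pi$ of a report $A$ defines the operator
$$R_\pi\underline P(f):=\min\{\underline R(f|B):B\in\pi,\ \overline P(B)>0\}.$$
If $\pi'$ is a partition of $A'$, we denote by $\pi\wedge\pi'$ the partition of $A\cap A'$ into the nonempty sets $B\cap B'$ with $B\in\pi$ and $B'\in\pi'$.

For $U\subseteq\{1,\dots,n\}$, *CIR with unknown part $U$* is $R_\pi$, where $\pi$ groups the facts of $A$ by the value of $(y_i)_{i\in U}$. This is Definition 7 of Zaffalon and Miranda (2009), except that we let $f$ depend on $Y$ as well. The choice $U=\emptyset$ gives conditioning, and $U=\{1,\dots,n\}$ gives CUR.

We need a larger class of partitions. Let $I_A:=\{i:|A_i|\ge3\}$, $D_A:=\{i:|A_i|=2\}$ and $\Delta(x,y):=\{i:x_i\ne y_i\}$. We identify the subsets of $D_A$ with the vectors of $\mathbb F_2^{D_A}$.

**Definition 3** *A partition of $A$ is* elementary *if there are a set $U\subseteq I_A$ and a linear subspace $L\subseteq\mathbb F_2^{D_A}$ such that $x$ and $y$ share a block exactly when $\Delta(x,y)\cap U=\emptyset$ and $|\Delta(x,y)\cap S|$ is even for all $S\in L$.*

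A block is thus specified by the values of the variables in $U$ and by the parities of some sets of two-valued variables. If $D_A=\emptyset$, the elementary partitions are those of CIR.

## 4. The Characterisation

The solutions of (U1)–(U4) are determined by what they do on the blank report and on the reports $H_{i,v}:=\{y:y_i\neq v\}$ that exclude a single value. Fix one value $v_i$ of each variable. A *scheme* is a tuple $(\pi_0,\pi_1,\dots,\pi_n)$, where $\pi_0$ is an elementary partition of $\mathcal Y$, and $\pi_i$ is an elementary partition of $H_{i,v_i}$ each of whose blocks lies in a block of $\pi_0$. Let $\pi_{i,v}$ be the partition of $H_{i,v}$ obtained from $\pi_i$ by exchanging $v_i$ and $v$. The scheme assigns to a report $A$ the partition
$$\pi_A:=\pi_0\wedge\bigwedge_{i=1}^n\ \bigwedge_{v\in\mathcal Y_i\setminus A_i}\pi_{i,v}.\tag{1}$$

**Theorem 1 (Characterisation theorem)**

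1. *A rule satisfies (U1)–(U5) if and only if there is an elementary partition $\pi_0$ of $\mathcal Y$ such that $T_A=R_{\pi_0\wedge\{A\}}$ for all $A$. If every variable has at least three values, these are exactly the $2^n$ conservative inference rules. If $m$ variables are binary, there are $2^{n-m}g_m$ such rules, where $g_m$ is the number of subspaces of $\mathbb F_2^m$.*
2. *The formula $T_A=R_{\pi_A}$ is a bijection between schemes and rules that satisfy (U1)–(U4). If every variable has at least four values, there are $(2^n+1)^n$ such rules. Each is given by subsets $U_0,\dots,U_n$ of $\{1,\dots,n\}$ with $U_0\subseteq U_i$, and applies to $A$ the CIR with unknown part $U_0\cup\bigcup_{i:A_i\ne\mathcal Y_i}U_i$.*

One may be prepared to accept (U4) only approximately. For two operators $S,S'$ on models, define
$$d(S,S'):=\sup_{\underline P}\sup_{0\le f\le1}|S\underline P(f)-S'\underline P(f)|,\qquad d_u(S,S'):=\sup_{0\le f\le1}|Su(f)-S'u(f)|.$$
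The first supremum runs over the models with nonempty images. In all our comparisons these models are the same for $S$ and $S'$.

**Theorem 2 (Stability over all priors)** *Assume (U1)–(U3), and let $0\le\epsilon<1$.*

1. *If $d(T_AT_A,T_A)\le\epsilon$, there is a unique elementary partition $\pi$ of $A$ with $d(T_A,R_\pi)\le\epsilon$.*
2. *If $d(T_{A'}T_A,T_{A\cap A'})\le\epsilon$ whenever $A\cap A'\neq\emptyset$, there is a rule $T^*$ satisfying (U1)–(U4) with $d(T_A,T_A^*)\le\epsilon$ for all $A$.*

The hypothesis of Theorem 2 involves all priors, including very skewed ones. The next theorem tests the rule on a single prior.

**Theorem 3 (Stability at the uniform prior)** *Assume (U1)–(U3), and let $d_u(T_AT_A,T_A)\le\epsilon\le1/6000$. Then there is a unique elementary partition $\pi$ of $A$ with*
$$d_u(T_A,R_\pi)\le62\,\epsilon.$$
*Moreover, suppose that $\overline P(A)>0$ and that $P(x)\le\beta P(y)$ for all $P\in\mathcal M(\underline P)$ and all $x,y\in A$. Then $|T_A\underline P(f)-R_\pi\underline P(f)|\le62\beta\epsilon$ whenever $0\le f\le1$.*

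Finally, the same rules appear in the limit when (U4) is dropped altogether.

**Corollary 1** *Assume (U1)–(U3). For each report $A$ there is an elementary partition $\pi$ of $A$ such that $T_A^k\underline P(f)$ decreases to $R_\pi\underline P(f)$ as $k\to\infty$, for every model $\underline P$ and every gamble $f$.*

### 4.1 Significance of the Results

Zaffalon and Miranda call for rules that are stronger than CIR and more credible than CAR. Our results describe what such rules must give up. A label-invariant rule derived from a set of IPs, and lying outside our list, must be sensitive to the way the information was delivered. By Theorem 2, if it is at distance $\epsilon$ from the nearest elementary partition rule, then merely hearing the report again moves it by at least $\epsilon$. By Corollary 1, its additional strength disappears as the report is repeated.

#### 4.1.1 Comparison with Characterisations of Conditioning

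The closest work is that of Grove and Halpern (1998), who extend to sets of probabilities an axiomatisation of conditioning due to van Fraassen (1987). Assumption (U4) is their postulate P3, and (U1), (U3) and (U5) are adaptations of their P1, P2 and P4. They also assume that a set of priors is updated member by member, which we derive. They notice one rule that resembles CUR, and exclude it by a further postulate, since their aim is to isolate conditioning. We classify the rules that create imprecision, and we allow the variables to be treated differently.

Assumption (U2) is a form of external Bayesianity (Genest, 1984). Related commutation properties characterise density ratio neighbourhoods (Wasserman, 1992) and power-weighted distortions of a single probability (Chambers, Masatlioglu, & Raymond, 2023). Recent studies of ignorability concern a precise missingness process, through its causal structure (Mathur et al., 2026) or the frequentist validity of standard estimators (Morikawa, Kano, & Sugasawa, 2026).

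#### 4.1.2 Originality of the Arguments

We know of no earlier characterisation of CIR, nor of stability results of the above kind. Some ingredients are classical. Obtaining a partition from a family of functions closed under products is the idea behind the finite Stone–Weierstrass theorem. Cones closed under products were studied by Bonsall (1960), and Lim (2026, Lemma A.2) uses closure under products and complements in a different problem about ambiguity. We have neither differences nor complements, and use symmetry in their place. Lemma 2 below is elementary permutation group theory. The passage from a gap in correlations to an equivalence relation, in Section 7.4, is familiar from the study of sets that are almost subgroups (see Fournier, 1977).

## 5. Examples

**Example 1 (Parities)** Let $Y=(V,K)$ in the Asia network, with the parameters in Table 1 of Zaffalon and Miranda (2009). A visit to Asia and smoking are independent, with probabilities $0.01$ and $0.5$. Cancer has probability $0.1$ for smokers and $0.01$ otherwise. Tuberculosis has probability $0.05$ after a visit and $0.01$ otherwise. Five rules satisfy (U1)–(U5), and on the blank report they give the following probabilities.

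| Blocks determined by | Cancer | Tuberculosis |
|---|---|---|
| nothing (CAR) | $0.055$ | $0.0104$ |
| $V$ | $0.055$ | $[0.01,\,0.05]$ |
| $K$ | $[0.01,\,0.1]$ | $0.0104$ |
| $V$ and $K$ (CUR) | $[0.01,\,0.1]$ | $[0.01,\,0.05]$ |
| the parity of $V$ and $K$ | $[0.0109,\,0.0991]$ | $0.0104$ |

The last rule describes a process whose silence may depend on whether the two answers agree, and on nothing else. With seven binary variables there are $29212$ solutions, of which $128$ are instances of CIR. ◇

**Example 2 (Switching)** Let $\pi_0:=\{\mathcal Y\}$, and let the other partitions of the scheme consist of singletons. The resulting rule ignores a questionnaire that is left entirely blank, and applies CUR to one that is partly filled in. It expresses the belief that unit nonresponse is ignorable while item nonresponse may not be. It satisfies (U1)–(U4), although in general no fixed split of the variables produces it. ◇

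**Example 3 (Bounded selection)** Suppose that the probability of a report varies by a factor of at most $\gamma$ over the facts in it, as in the sensitivity model of Rosenbaum (1987). Both distances in Theorem 2.1 then equal $(\sqrt\gamma-1)/(\sqrt\gamma+1)$, as we check in Section 7.5. The bound of that theorem is therefore attained for every $\epsilon$. ◇

## 6. Advanced Notions: Sets of Likelihoods

**Definition 4** *A* likelihood set on $A$ *is a closed convex set $\mathcal C$ of mass functions on $\mathcal Y$ whose supports have union $A$. It defines the operator*
$$T[\mathcal C]\underline P(f):=\inf\{P(\ell f)/P(\ell):P\in\mathcal M(\underline P),\ \ell\in\mathcal C,\ P(\ell)>0\}.\tag{2}$$

The model $T[\mathcal C]\underline P$ is nonempty exactly when $\overline P(A)>0$. The operator determines $\mathcal C$, because $\mathcal M(T[\mathcal C]u)=\mathcal C$.

**Lemma 1** *The infima in Definition 1 and in (2) do not change if $\mathcal M(\underline P)$ is replaced by any set with lower envelope $\underline P$, or if $\mathcal C$ is replaced by any set with closed convex hull $\mathcal C$.*

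*Proof.* Let $c$ be real. The infimum in Definition 1 is at least $c$ if and only if $P(\lambda(Qf-c))\ge0$ for every $P$ in the set considered, since this holds with equality when $P(\lambda)=0$. The condition is $\underline P(\lambda(Qf-c))\ge0$, which depends only on the envelope. Likewise, (2) is at least $c$ if and only if $\underline P(\ell(f-c))\ge0$ for every $\ell$ considered. The $\ell$ that satisfy this inequality form a closed convex set. □

Write $\langle\ell,\ell'\rangle:=\sum_y\ell(y)\ell'(y)$. When this is positive, let $\ell*\ell':=\ell\ell'/\langle\ell,\ell'\rangle$ be the normalised pointwise product. Let $\mathcal C*\mathcal C'$ be the closed convex hull of these products for $\ell\in\mathcal C$ and $\ell'\in\mathcal C'$. Let $\mathcal C_\pi$ be the convex hull of $\{u_B:B\in\pi\}$. For intersecting reports, Lemma 1 gives
$$T[\mathcal C']\,T[\mathcal C]=T[\mathcal C*\mathcal C'],\qquad R_\pi=T[\mathcal C_\pi],\qquad R_{\pi'}R_\pi=R_{\pi\wedge\pi'}.\tag{3}$$

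An *IP* is a conditional mass function $K(A|y)$ for a report-valued variable $W$, which vanishes unless $y\in A$. Let $\mathcal K$ be a set of IPs such that for every $A$ and every $y\in A$ some member has $K(A|y)>0$. Multiply each $P\in\mathcal M(\underline P)$ by each $K\in\mathcal K$, take the lower envelope of the resulting previsions for $(Z,Y,W)$, and condition on $W=A$ by regular extension. We call the result the rule *derived from* $\mathcal K$. This is the construction that Zaffalon and Miranda apply to one particular $\mathcal K$.

**Proposition 1** *The following are equivalent for an updating rule:*

1. *It satisfies (U1) and (U2).*
2. *For each report $A$ there is a likelihood set $\mathcal C_A$ on $A$ with $T_A=T[\mathcal C_A]$.*
3. *It is derived from a set of IPs.*

*In that case, (U3) holds if and only if $\mathcal C_{\sigma A}=\sigma\mathcal C_A$ for all $\sigma$ and $A$.*

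*Proof.* Assume 1, and put $\mathcal C_A:=\mathcal M(T_Au)$. By (U1) this is a nonempty set of mass functions that vanish outside $A$. Let $\delta_j$ denote the point mass at $j$. For a nonempty set $J$, let $\underline U_J$ be the lower envelope of the previsions $\delta_j\otimes u$, $j\in J$, on $J\times\mathcal Y$. We claim that
$$T_A\underline U_J(f)=\inf_{j\in J}\ \min_{\ell\in\mathcal C_A}\ell(f(j,\cdot)).\tag{4}$$

Suppose first that $J$ is finite, and let $\mathcal N:=\mathcal M(T_A\underline U_J)$. For $t>0$, updating with the likelihood $\mathbb I_{\{j\}}+t$ leaves $\underline U_J$ unchanged. By (U2) it leaves $T_A\underline U_J$ unchanged, and hence maps $\mathcal N$ into itself. Letting $t\to0$ shows that $P(\cdot|j)\in\mathcal N$ whenever $P\in\mathcal N$ and $P(j)>0$. Each $P\in\mathcal N$ is a mixture of these conditionals, so
$$T_A\underline U_J(f)=\min_j\,\inf\{P(f|j):P\in\mathcal N,\ P(j)>0\}.$$
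The ordinary operation that conditions on $j$ and then discards the first coordinate maps $\underline U_J$ to $u$. By (U2), the inner infimum is therefore $T_Au(f(j,\cdot))$. This proves (4) for finite $J$.

For general $J$, a surjection $\varphi$ onto a finite set $J'$ defines an ordinary operation that maps $\underline U_J$ to $\underline U_{J'}$. By (U2), Equation (4) holds for all gambles of the form $f'(\varphi(j),y)$. These are uniformly dense, since $\mathcal Y$ is finite, and both sides of (4) are continuous in the supremum norm. The claim follows.

Now let $\underline P$ be a nonempty model, and take $J:=\mathcal M(\underline P)$. Define $O$ by $\lambda(P,y):=P(y)$ and $Q_{P,y}:=P(\cdot|y)$, with an arbitrary choice when $P(y)=0$. Then $(\lambda Qf)(P,y)=P(\mathbb I_{\{y\}}f)$. So $O$ maps $\delta_P\otimes\ell$ to $P(\ell\,\cdot)/P(\ell)$ when $P(\ell)>0$, and discards it otherwise. By Lemma 1, $O\underline U_J=\underline P$. By (U2), (4) and Lemma 1, the model $T_A\underline P=OT_A\underline U_J$ is given by (2). Applying (U1) to $\delta_y$ for $y\in A$ shows that the supports of the members of $\mathcal C_A$ cover $A$. Thus 1 implies 2.

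Assume 2. Then (U1) is clear. Since $Q(\ell f)=\ell\,Qf$, Lemma 1 shows that both sides of (U2) are the infimum of $P(\lambda\ell\,Qf)/P(\lambda\ell)$ over the pairs $(P,\ell)$ with $P(\lambda\ell)>0$. Thus 2 implies 1.

By Lemma 1, the rule derived from $\mathcal K$ has the form (2), where $\mathcal C_A$ is the closed convex hull of the nonzero functions $K(A|\cdot)$ after normalisation. Thus 3 implies 2. Conversely, for each $A$ with $|A|\ge2$ and each $\ell\in\mathcal C_A$, take the IP that reports $A$ with probability $\ell(y)$ and $\{y\}$ otherwise. Add the IP that always reports $\{y\}$. This set of IPs yields the given sets $\mathcal C_A$.

The last assertion follows from (2), as the operator determines the likelihood set. □

**Remark 1 (The precise case)** If $\mathcal C_A=\{\ell\}$, then $T_AT_A=T_A$ says that $\ell^2$ is proportional to $\ell$, that is, $\ell=u_A$. So for a single IP, (U4) is equivalent to CAR. ◇

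## 7. Derivation of the Results

In Sections 7.2 and 7.4, $\mathcal C$ is any $G_A$-invariant likelihood set on $A$, and $T:=T[\mathcal C]$. By Proposition 1 this covers the operator $T_A$ of every rule that satisfies (U1)–(U3).

### 7.1 Invariant Partitions

**Lemma 2** *A partition of $A$ is $G_A$-invariant if and only if it is elementary. Different pairs $(U,L)$ give different partitions.*

*Proof.* Relabellings preserve $\Delta$, so elementary partitions are invariant. Conversely, $G_A$ is transitive on the pairs $(x,y)$ with a given $\Delta(x,y)$. For an invariant partition there is therefore a family $\mathcal F$ of subsets of $I_A\cup D_A$ such that $x$ and $y$ share a block exactly when $\Delta(x,y)\in\mathcal F$.

Fix $x\in A$ and a second value in $A_i$ for each $i\in I_A\cup D_A$. Let $x^F$ be obtained from $x$ by switching the coordinates in $F$ to these values. Since $\Delta(x^F,x^{F'})$ is the symmetric difference of $F$ and $F'$, the family $\mathcal F$ is closed under symmetric differences.

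Suppose that $F\in\mathcal F$ and $i\in F\cap I_A$. Replacing coordinate $i$ of $x^F$ by a third value gives another fact in the block of $x$, and hence in that of $x^F$. So $\{i\}\in\mathcal F$.

Put $U:=\{i\in I_A:\{i\}\notin\mathcal F\}$, and let $\mathcal F_0$ be the subspace $\{F\in\mathcal F:F\subseteq D_A\}$. By the above, $F\in\mathcal F$ exactly when $F\cap U=\emptyset$ and $F\cap D_A\in\mathcal F_0$. The partition is therefore elementary, with $L=\mathcal F_0^\perp$. These formulae also recover $(U,L)$ from any elementary partition. □

### 7.2 Stability over All Priors

Call $E\subseteq A$ a *carrier* of a likelihood set if some member of the set vanishes outside $E$.

**Lemma 3** *If $\mathcal C_1,\mathcal C_2$ are likelihood sets on $A$ and $d(T[\mathcal C_1],T[\mathcal C_2])<1$, then they have the same carriers.*

*Proof.* Suppose that $E$ is a carrier of $\mathcal C_1$ and not of $\mathcal C_2$. By compactness, $c:=\min_{\ell\in\mathcal C_2}\ell(E^c)>0$. Let $P_t$ be proportional to $t\mathbb I_E+\mathbb I_{E^c}$, with $t>0$. Then $T[\mathcal C_1]P_t(E^c)=0$, whereas $T[\mathcal C_2]P_t(E^c)\ge c/(c+t)$, which tends to $1$ as $t\to0$. □

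**Lemma 4** *Let $0\le\epsilon<1$ and $\gamma:=\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$. If $0\le\ell_1\le\ell_2\le\gamma\ell_1$, $P(\ell_2)>0$ and $0\le f\le1$, then*
$$P(\ell_2f)/P(\ell_2)\ge P(\ell_1f)/P(\ell_1)-\epsilon.$$

*Proof.* Let $p:=P(\ell_1f)/P(\ell_1)$. We have $P(\ell_2f)\ge P(\ell_1f)$ and $P(\ell_2(1-f))\le\gamma P(\ell_1(1-f))$. So the left-hand side is at least $p/(p+\gamma(1-p))$, which equals $p$ if $p\in\{0,1\}$. Otherwise, with $o:=p/(1-p)$,
$$p-\frac p{p+\gamma(1-p)}=\frac{\gamma-1}{1+\gamma+o+\gamma/o}\le\frac{\gamma-1}{(1+\sqrt\gamma)^2}=\epsilon.\qquad\square$$

*Proof of Theorem 2.* Assume that $d(TT,T)\le\epsilon<1$, and let $\gamma$ be as in Lemma 4.

We first construct the partition. A nonempty intersection of two carriers of $\mathcal C$ is a carrier of $\mathcal C*\mathcal C$, and hence of $\mathcal C$ by Lemma 3. Different minimal carriers are therefore disjoint. The transitive group $G_A$ permutes them, so they form an invariant partition $\pi$ of $A$, which is elementary by Lemma 2.

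For $B\in\pi$, let $\mathcal C^B$ be the compact set of the members of $\mathcal C$ that vanish outside $B$. By minimality, they are strictly positive on $B$. The stabiliser of $B$ in $G_A$ is transitive on $B$, and averaging a member of $\mathcal C^B$ over it gives $u_B$. Hence $\mathcal C_\pi\subseteq\mathcal C$, and $T\le R_\pi$.

Next we show that
$$\ell(x)\le\gamma\ell(y)\quad\text{for all }\ell\in\mathcal C,\ B\in\pi,\ x,y\in B.\tag{5}$$
Fix $x\ne y$ in $B$. Let $r$ be the maximum of $\nu(x)/\nu(y)$ over $\nu\in\mathcal C^B$, attained at $\ell_0$, and put $a:=r\sqrt\gamma$. Let $P_t$ have masses proportional to $t$ at $x$, to $ta$ at $y$, to $0$ on the rest of $B$, and to $1$ outside $B$. The upper probability of $x$ under $TP_t$ is
$$\sup_{\nu\in\mathcal C}\ \frac{t\nu(x)}{t\nu(x)+ta\,\nu(y)+\nu(B^c)},$$
where terms with zero denominator are omitted.

Consider sequences $t\to0$ and $\nu\to\nu^*\in\mathcal C$. If $\nu^*(B^c)>0$, the quotient tends to $0$. Otherwise $\nu^*\in\mathcal C^B$, and the upper limit of the quotient is at most $r/(r+a)=(1-\epsilon)/2$. By compactness, the upper limit of the supremum is at most $(1-\epsilon)/2$ too.

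Suppose now that $\ell(x)>\gamma\ell(y)$. The likelihood $\ell_0*\ell$ vanishes outside $B$. Combined with $P_t$, it gives $x$ a posterior probability that does not depend on $t$ and exceeds $r\gamma/(r\gamma+a)=(1+\epsilon)/2$. For small $t$, the upper probabilities of $x$ under $TTP_t$ and $TP_t$ then differ by more than $\epsilon$. This contradiction proves (5).

Given $\ell\in\mathcal C$, let $\ell_1$ be the function that equals $\min_B\ell$ on each block $B$ and vanishes outside $A$. It is a multiple of a member of $\mathcal C_\pi$, and $\ell_1\le\ell\le\gamma\ell_1$ by (5). Lemma 4 gives $T\underline P(f)\ge R_\pi\underline P(f)-\epsilon$ for $0\le f\le1$. Thus $d(T,R_\pi)\le\epsilon$. By Lemma 3, any partition with this property consists of the minimal carriers of $\mathcal C$, so $\pi$ is unique. This proves the first statement.

For the second, let $\tau_A$ be the partition obtained from $\mathcal C_A$, and put $T_A^*:=R_{\tau_A}$. This rule satisfies (U1)–(U3) by Proposition 1. The set $\mathcal C_A*\mathcal C_{A'}$ contains $u_B$ for every $B\in\tau_A\wedge\tau_{A'}$. By (5), its members satisfy $\ell(x)\le\gamma^2\ell(y)$ within these blocks, since the inequalities hold for products and survive convex combinations and limits. Its minimal carriers are therefore the blocks of $\tau_A\wedge\tau_{A'}$. Lemma 3 gives $\tau_A\wedge\tau_{A'}=\tau_{A\cap A'}$, and (U4) follows from (3). □

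### 7.3 Derivation of the Characterisation

*Proof of Theorem 1.* We start with the second statement. Assume (U1)–(U4). Theorem 2 with $\epsilon=0$ gives $T_A=R_{\tau_A}$ with $\tau_A$ elementary. By (U3), (U4) and (3),
$$\tau_{\sigma A}=\sigma\tau_A,\qquad\tau_{A\cap A'}=\tau_A\wedge\tau_{A'}.$$
Hence $\pi_0:=\tau_{\mathcal Y}$ and $\pi_i:=\tau_{H_{i,v_i}}$ form a scheme, and $\pi_{i,v}=\tau_{H_{i,v}}$. Every report $A$ is the intersection of $\mathcal Y$ and the sets $H_{i,v}$ with $v\notin A_i$. So $\tau_A$ is given by (1).

Conversely, take a scheme. The rule $R_{\pi_A}$ satisfies (U1) and (U2) by Proposition 1. By Lemma 2, $\pi_0$ is invariant under all relabellings, and $\pi_i$ under those that preserve $H_{i,v_i}$. Hence $\sigma\pi_{i,v}=\pi_{i,\sigma(v)}$, which gives (U3). The values excluded by $A\cap A'$ are those excluded by $A$ or by $A'$, which gives (U4). The scheme can be read off the rule at the reports $\mathcal Y$ and $H_{i,v_i}$, so the correspondence is bijective.

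If all variables have at least four values, these reports have no two-valued coordinate. Then $\pi_i$ is described by a set $U_i$, and the condition on blocks says that $U_0\subseteq U_i$. Each variable either belongs to $U_0$, or lies outside $U_0$ and belongs to an arbitrary subfamily of $U_1,\dots,U_n$. This gives $(2^n+1)^n$ schemes.

For the first statement, apply (U5) to $\underline P=u_A$. It gives $\pi_A=\pi_0\wedge\{A\}$. Conversely, these partitions satisfy (U1)–(U4) for any elementary $\pi_0$, by Proposition 1, Lemma 2 and (3). They satisfy (U5) because conditioning on $B$ and on $B\cap A$ coincide when $\underline P(A)=1$. The counts follow from Lemma 2. □

*Proof of Corollary 1.* Let $\mathcal C^{(k)}$ be the likelihood set of $T_A^k$, so that $\mathcal C^{(j)}*\mathcal C^{(k)}=\mathcal C^{(j+k)}$ by (3). Averaging over $G_A$ shows that $u_A\in\mathcal C_A$, so these sets increase with $k$. The closure $\mathcal C$ of their union is an invariant likelihood set. The product $*$ is continuous on the open set where it is defined, and $u_A\in\mathcal C$. Hence $\mathcal C*\mathcal C=\mathcal C$. The proof of Theorem 2 with $\epsilon=0$ gives $T[\mathcal C]=R_\pi$ for an elementary $\pi$. By Lemma 1, $T[\mathcal C]=\inf_kT_A^k$. □

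### 7.4 Stability at the Uniform Prior

Carriers are of no use here, because a small change in $d_u$ can alter them completely. Instead we take the most concentrated likelihood and recover the partition from the correlations between its relabellings.

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{tv}(\ell,\ell'):=\max_{0\le f\le1}(\ell(f)-\ell'(f))$ for the total variation distance.

*Proof of Theorem 3.* By the minimax theorem, every $\rho\in\mathcal C*\mathcal C$ satisfies
$$\min_{\nu\in\mathcal C}\operatorname{tv}(\nu,\rho)=\max_{0\le f\le1}\big(Tu(f)-\rho(f)\big)\le\max_{0\le f\le1}\big(Tu(f)-TTu(f)\big)\le\epsilon.\tag{6}$$
Put $c:=|A|/|G_A|$. For a function $\psi$ on $A$ and $\sigma\in G_A$, write $\psi_\sigma:=\psi\circ\sigma^{-1}$. By transitivity,
$$c\sum_\sigma\psi_\sigma(x)=\sum_{y\in A}\psi(y)\quad\text{for all }x\in A.\tag{7}$$

*Step 1: the most concentrated likelihood can be truncated.* Let $\mu$ maximise $\|\cdot\|$ on $\mathcal C$, and put
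$$s:=\|\mu\|^{-2},\qquad h:=s\mu,\qquad\phi:=\min\{h,3\}.$$
Then $\mu(h)=1$ and $\mu*\mu=h\mu$. By the Cauchy–Schwarz inequality, $\nu(\phi)\le\nu(h)=s\langle\nu,\mu\rangle\le1$ for all $\nu\in\mathcal C$. So (6) gives $\mu(h\phi)\le1+3\epsilon$.

We have $h\phi\ge3h-1-\phi$ pointwise: this reads $(h-1)^2\ge0$ where $h\le3$, and $3h\ge3h-4$ elsewhere. Taking expectations under $\mu$ yields
$$\mu(\phi)\ge1-3\epsilon.\tag{8}$$

*Step 2: overlapping relabellings of $\mu$ are close on average.* The weights $p_\sigma:=c\langle\mu,\mu_\sigma\rangle$ sum to one by (7). Whenever $p_\sigma>0$, use (6) to choose $\nu_\sigma\in\mathcal C$ within $\epsilon$ of $\mu*\mu_\sigma$. Since $p_\sigma(\mu*\mu_\sigma)=c\mu\mu_\sigma$, Equation (7) applied to $\mu$ and to $\mu\phi$ gives
$$\sum_\sigma p_\sigma(\mu*\mu_\sigma)(\phi)=\mu(\phi)=\sum_\sigma p_\sigma(\mu*\mu_\sigma)(\phi_\sigma).$$
By (8), both $\sum_\sigma p_\sigma\nu_\sigma(\phi)$ and $\sum_\sigma p_\sigma\nu_\sigma(\phi_\sigma)$ are therefore at least $1-6\epsilon$.

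The maximality of $\|\mu\|$ gives
$$s\|\nu_\sigma-\mu\|^2\le2-2\nu_\sigma(\phi),\qquad s\|\nu_\sigma-\mu_\sigma\|^2\le2-2\nu_\sigma(\phi_\sigma).$$
Each left-hand side thus has $p$-average at most $12\epsilon$, so $\sum_\sigma p_\sigma s\|\mu-\mu_\sigma\|^2\le48\epsilon$. Equivalently,
$$\theta:=1-s\sum_\sigma p_\sigma\langle\mu,\mu_\sigma\rangle\le24\epsilon\le1/250.\tag{9}$$

*Step 3: construction of the partition.* For $x\in A$, consider the vector $e_x:=\sqrt{sc}\,(\mu_\sigma(x))_{\sigma\in G_A}$. It has unit length by (7). Let $k(x,y)\in[0,1]$ be the inner product of $e_x$ and $e_y$. The function $k$ is symmetric and $G_A$-invariant. Moreover,
$$\kappa_x:=k(x,\cdot)/s=\sum_\sigma c\mu_\sigma(x)\,\mu_\sigma$$
is a convex combination of the $\mu_\sigma$, and so belongs to $\mathcal C$. In particular, $\sum_yk(x,y)=s$.

The sum $\sum_yk(x,y)^2$ does not depend on $x$. Averaging it over $x$ gives
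$$\sum_yk(x,y)^2=\frac{s^2c^2}{|A|}\sum_{\sigma,\sigma'}\langle\mu_\sigma,\mu_{\sigma'}\rangle^2=s^2c\sum_\sigma\langle\mu,\mu_\sigma\rangle^2=s(1-\theta).$$
Hence
$$\sum_yk(x,y)(1-k(x,y))=s\theta\quad\text{for every }x\in A.\tag{10}$$

We claim that $k$ takes no value in $[1/5,4/5]$. Suppose that $k(x,y)$ lies in this interval, and let $N:=\{y':k(y,y')\ge199/200\}$. By (10), the function $1-k(y,\cdot)$ has expectation $\theta$ under $\kappa_y$. Markov's inequality gives $\kappa_y(N)\ge1-200\theta\ge1/5$. Since $\kappa_y\le1/s$, it follows that $|N|\ge s/5$.

For $y'\in N$ we have $\|e_y-e_{y'}\|\le1/10$, so $k(x,y')\in[1/10,9/10]$. The left-hand side of (10) is then at least $\frac9{100}\cdot\frac s5$, which contradicts (9). This proves the claim.

Write $x\sim y$ when $k(x,y)>4/5$, that is, when $\|e_x-e_y\|^2<2/5$. If $x\sim y\sim y'$, then $\|e_x-e_{y'}\|^2<8/5$. So $k(x,y')>1/5$, and the claim gives $x\sim y'$. Thus $\sim$ is an invariant equivalence relation. Its classes form an elementary partition $\pi$ by Lemma 2, and they have a common size $b$.

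Let $x\in B\in\pi$. The function $k=k(x,\cdot)$ satisfies $k\le\frac54k(1-k)$ outside $B$, and $1-k\le\frac54k(1-k)$ on $B$. Put $\eta:=30\epsilon\ge\frac54\theta$. Summing these inequalities and using (10), we obtain
$$\kappa_x(B)\ge1-\eta,\qquad b\le(1+\eta)s.\tag{11}$$

*Step 4: every member of $\mathcal C_\pi$ is close to $\mathcal C$.* By invariance, $q:=\kappa_x(B)$ is the same for all $x\in B\in\pi$. Let $\kappa_B:=b^{-1}\sum_{x\in B}\kappa_x\in\mathcal C$. The symmetry of $k$ gives $\kappa_B(y)=\kappa_y(B)/b$, and therefore
$$\kappa_B=q/b\ \text{ on }B,\qquad\sum_{B\in\pi}\kappa_B=1/b\ \text{ on }A.\tag{12}$$
Thus $\operatorname{tv}(\kappa_B,u_B)=1-q\le\eta$. By convexity, every member of $\mathcal C_\pi$ is within $\eta$ of $\mathcal C$.

*Step 5: every member of $\mathcal C$ is close to $\mathcal C_\pi$.* Take $E\subseteq B\in\pi$, and let $\nu$ maximise $\nu(E)$ over $\mathcal C$. By (11), $b\|\nu\|^2\le1+\eta$. Summing the inequality $2\nu(y)-1/b\le b\nu(y)^2$ over $E$ and using (6), we get
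$$2\nu(E)-u_B(E)\le b\|\nu\|^2(\nu*\nu)(E)\le(\nu*\nu)(E)+\eta\le\nu(E)+\epsilon+\eta.$$
So no member of $\mathcal C$ gives $E$ more than $u_B(E)+\epsilon+\eta$. By (6) again,
$$\rho(E)\le u_B(E)+2\epsilon+\eta\quad\text{for all }\rho\in\mathcal C*\mathcal C,\ E\subseteq B\in\pi.\tag{13}$$

Now take any $\ell\in\mathcal C$. The weights $w_B:=b\langle\ell,\kappa_B\rangle$ sum to one by (12). For every $E\subseteq A$, (12) and (13) give
$$q\,\ell(E\cap B)=w_B\,(\ell*\kappa_B)(E\cap B)\le w_B\big(u_B(E)+2\epsilon+\eta\big),$$
where all terms are zero if $w_B=0$. Summing over the blocks and using $q\ge1-\eta$,
$$\ell(E)\le\sum_Bw_Bu_B(E)+2\epsilon+2\eta.$$
So $\ell$ is within $2\epsilon+2\eta=62\epsilon$ of $\mathcal C_\pi$. Together with Step 4, this shows that $d_u(T,R_\pi)\le62\epsilon$.

*Step 6: uniqueness and other priors.* Let $\pi\ne\pi'$ be invariant partitions. The invariant partition $\pi\wedge\pi'$ differs from one of them, say $\pi'$, and so splits each block of $\pi'$ into at least two parts of equal size. For $B\in\pi$ we then have $u_{B'}(B)\le1/2$ for all $B'\in\pi'$, while $u_B(B)=1$. Hence $d_u(R_\pi,R_{\pi'})\ge1/2>124\epsilon$, which proves uniqueness.

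Finally, let $\underline P$ and $f$ be as in the last part of the theorem, and take $P\in\mathcal M(\underline P)$ with $P(A)>0$. On $A$, put $w(y):=P(y)/\min_{x\in A}P(x)\in[1,\beta]$ and $g(y):=P(f|y)\in[0,1]$. Then $P(\ell f)/P(\ell)=\ell(wg)/\ell(w)$ for every mass function $\ell$ on $A$.

Let $\alpha$ be the value of this quotient at $\ell'$. The function $w(g-\alpha)$ has expectation zero under $\ell'$, and its values lie in an interval of length $\beta$. Since $\ell(w)\ge1$, the quotient at $\ell$ differs from $\alpha$ by at most $\beta\operatorname{tv}(\ell,\ell')$. The conclusion follows from Steps 4 and 5 by taking infima. □

### 7.5 Assumptions and Bounds Discussed

No assumption can be omitted from Theorem 1.1. Each of the following rules satisfies the other four:

- Without (U1): $T_A\underline P:=\underline P$.
- Without (U2): $T_A\underline P(f)$ is the infimum of $f$ over $\mathcal Z\times\{y\in A:\overline P(y)>0\}$.
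- Without (U3): order $\mathcal Y_1$, and let $T_A\underline P(f):=\min_v\underline R(f|A\cap\{y_1\ge v\})$.
- Without (U4): the rule of Example 3, with $\gamma>1$.
- Without (U5): the rule of Example 2.

We now verify Example 3. Let $|A|\ge2$, let $\gamma$ and $\epsilon$ be related as in Lemma 4, and let $\mathcal C$ consist of the mass functions on $A$ with $\max_A\ell\le\gamma\min_A\ell$. It contains $u_A$, so $\mathcal C\subseteq\mathcal C*\mathcal C$. A product $\ell\ell'$ lies between $\ell$ and $\gamma\ell$ after rescaling. Hence $d(TT,T)\le\epsilon$ by Lemma 4.

The only carrier is $A$, so the partition in Theorem 2 is $\{A\}$. Take a prior with masses $(1+\epsilon)/2$ and $(1-\epsilon)/2$ on two facts of $A$. The operator $T$ lowers the probability of the first to $(1-\epsilon)/2$, so $d(T,R_{\{A\}})\ge\epsilon$. By Theorem 2, both distances equal $\epsilon$.

Theorem 3 applies to rules about which Theorem 2 says nothing. Let $1\le j<|A|/2$, and let $\mathcal C$ be the convex hull of the $u_E$ with $E\subseteq A$ and $|E|=|A|-j$. Products have smaller carriers, so $d(TT,T)=1$ by Lemma 3. On the other hand,
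$$d_u(TT,T)\le\frac j{|A|-j},\qquad d_u(T,R_{\{A\}})=\frac j{|A|}.$$
This also shows that the linear dependence on $\epsilon$ in Theorem 3 is optimal.

## 8. Conclusions

CIR was obtained by combining a process known to be random with a process about which nothing is known. We have shown that, for variables whose values are treated alike, this combination is forced once observations are required to count only through the facts they leave possible. The only additional freedom lies in parities of two-valued variables and in letting one variable switch the treatment of others. In this sense CIR plays for imprecise models of incompleteness the role that CAR plays for precise ones. Approximate versions of the requirement give approximately the same rules, however many variables there are.

Several questions remain. The constants $62$ and $1/6000$ have not been optimised. The proof of Theorem 3 uses the symmetry of the uniform prior, and we do not know which other priors could replace it in the hypothesis. We have also kept $\mathcal Y$ finite. Finally, the third rule in Section 7.5 shows that an order on the values allows new solutions of (U4). Ordinal variables are therefore a natural place to look for rules that are stronger than CIR and equally easy to use.
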